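# PAC Learnability of LTL Objectives at a Fixed Accuracy and Confidence Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Littman and Carbin proved that a linear temporal logic (LTL) objective is PAC-learnable over all finite Markov decision processes (MDPs) exactly when it is finitary. A user, however, has one state space and one target guarantee, and there infinite-horizon objectives can be learnable. We prove that no algorithm can tell which ones are.

Fix any rational $\epsilon,\delta\in(0,\frac12)$. Consider all MDPs with two states and a certain fixed action set, and let formulas mention both states and actions. It is undecidable whether a given safety formula has an $(\epsilon,\delta)$-PAC learner. This remains true under the promise that the formula is either learnable with no samples, or not $(\epsilon+\gamma,\delta+\gamma)$-learnable with any number of samples, where $\gamma>0$ depends only on $\epsilon$ and $\delta$. Moreover, some safety formula has an $(\epsilon,\delta)$-PAC learner, but none that outputs computable policies.

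Both results also hold for every fixed non-finitary formula, when one varies a known transition graph with shared unknown probabilities and learners have a fixed sample budget. Whether learnability at all accuracies simultaneously is decidable remains open.

## 1 Introduction

A reinforcement-learning agent receives an objective and samples from an environment with unknown transition probabilities. From these it must produce a policy.

**Objectives.** An LTL formula describes the acceptable infinite behaviors, such as $\mathsf F\,goal$ or $\mathsf G\,safe$. The value of a policy is the probability that its behavior is acceptable.

**Guarantees.** A learner is $(\epsilon,\delta)$-PAC if, in every admissible environment, it returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

### 1.1 The Known Classification

Yang et al. [2022] showed that the PAC-learnable formulas are exactly the *finitary* ones, which are settled by a prefix of bounded length. Alur et al. [2021] independently proved impossibility for a safety objective. Both arguments hide the consequences of an action behind a very rare transition.

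The known positive results avoid this obstacle in two ways. Some assume a bound on the smallest transition probability or on a time scale of the environment [Brázdil et al., 2014; Fu and Topcu, 2014; Perez et al., 2024; Svoboda et al., 2024]. Others guarantee only convergence in the limit [Le et al., 2024; Palasamudram et al., 2026].

### 1.2 Trouble with a Fixed State Space

The classification lets an adversary design the state space after seeing the formula. It therefore does not say whether a particular task is learnable. For example, if the only states are $start$ and $goal$, then acting uniformly at random is optimal for $\mathsf F\,goal$, whatever the probabilities are. A policy can also learn from rare events that it meets during deployment.

A user who knows the states, the actions, the formula and the required $(\epsilon,\delta)$ is left with two questions:

1. Can this guarantee be achieved for this task?
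2. Is there an algorithm that achieves it whenever it can be achieved?

There is reason for optimism. The environment is finite and fully observed, the objective is a finite automaton, and the only unknowns are finitely many constants.

**Our Results.** The first question is undecidable, and the answer to the second is no. Both statements hold for two-state environments with labels on state–action pairs, for every fixed rational $\epsilon,\delta\in(0,\frac12)$. They survive a small relaxation of both parameters.

### 1.3 Implications for Relevant and Future Work

Two of the routes proposed by Yang et al. [2022] are best-effort guarantees, as in Ashok et al. [2019], and prior knowledge of the environment. Our results limit both. The best attainable confidence cannot be approximated by an algorithm. Nor can one decide whether a given parametric model, of the kind used by Schnitzer et al. [2026], is enough knowledge for a given guarantee with a fixed sample budget.

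Yang et al. [2023] distinguish information-theoretic from computational learnability and give sufficient conditions for each. We show that at a fixed $(\epsilon,\delta)$ a single LTL formula separates the two.

The closest decision problems concern parametric MDPs and finite sets of MDPs. Arming et al. [2018] study parameter-independent policies. Parameter synthesis for reachability is decidable in the theory of the reals [Junges et al., 2021]. For a finite set of environments, the best common value of a parity objective can be approximated [Chatterjee et al., 2025]. Planning is undecidable under partial observation [Madani et al., 2003], but there the hidden state changes over time.

Undecidable learnability is known in statistical learning. Ben-David et al. [2019] obtain it from the cardinality of the continuum. Agarwal et al. [2020] and Sterkenburg [2022] study computable learners, with examples that build machine computations into the hypothesis class. Our environment class is simply all transition functions on two states.

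Our proof borrows linearity testing from Blum et al. [1993], the encoding of a value by a table of linear functions from Arora et al. [1998], and an averaging argument from Gowers and Hatami [2017].

### 1.4 Contributions

- Undecidability, with a gap, of $(\epsilon,\delta)$-learnability on a fixed two-state space (Theorem 1(i)).
- A formula that is $(\epsilon,\delta)$-learnable, but not with computable policies (Theorem 1(ii)).
- A dichotomy over formulas for graphs with shared unknown probabilities (Theorem 2).
- A robust test for Diophantine equations that uses only linear constraints between real-valued queries (Lemma 1).

## 2 Preliminaries: Reinforcement Learning

### 2.1 Markov Processes and LTL Objectives

An MDP is a tuple $(S,A,P,s_0)$ with $S$ and $A$ finite. A *labeling function* assigns a set of atomic propositions to each state–action pair, as in Yang et al. [2023]. It is a *state labeling* if it ignores the action.

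A *policy* maps histories to distributions over actions. It is *computable* if some probabilistic program, given any history, halts almost surely and samples the next action. We write $V^\pi$ for the probability that the label sequence satisfies the formula, and $V^*=\sup_\pi V^\pi$.

We use the usual operators $\mathsf X,\mathsf G,\mathsf F,\mathsf U$. A formula is a *safety* formula if each violating word has a prefix all of whose extensions violate it.

### 2.2 Learners

An *environment class* is a set of MDPs with the same states, actions, initial state and labeling function. A *learner* knows the class and the formula. It may toss coins and adaptively request samples from $P(\cdot\mid s,a)$. In every member of the class it stops almost surely and outputs a policy.

A learner has a *fixed budget* if its number of requests is bounded by a constant. Learners need not be computable.

**Definition 1.** A formula is *$(\epsilon,\delta)$-learnable* on a class if some learner's output $\pi$ satisfies
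$$\Pr[V^\pi\ge V^*-\epsilon]\ge1-\delta$$
in every member of the class.

Our upper bounds use no samples, and our lower bounds allow a generative model. They therefore also apply to reinforcement learning with resets.

**Definition 2.** A *coin family* is an environment class given by a finite graph with a state labeling and finitely many named coins. Each state–action pair either has one successor or flips a named coin to choose between two. Several pairs may share a coin. The members correspond to all choices of biases in $(0,1)$.

## 3 Coin Programs

### 3.1 Definition

A *coin program* is a finite rooted graph. A *flip node* flips a named coin and branches on the outcome. A *decision node* lets the agent choose a child, which we call its *answer*. There are two terminal nodes, *win* and *lose*. Every path meets at most one decision.

A *strategy* maps the flips seen before the decision to a distribution over answers. Given biases $\theta$, its *loss* is the probability of reaching *lose*. Its *regret* is its loss minus the least possible loss at $\theta$.

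One coin is the *utility coin*. If its bias is in $(0,1)$, the program obtains a fair bit by flipping it in pairs until the outcomes differ (von Neumann's method). It can then sample any fixed rational distribution by rejection.

### 3.2 Intuition of the Problem

A coin of bias $2^{-u}$ stores a real number $u$. When $u$ is large, training reveals almost nothing about it. During deployment, however, the waiting time for heads reveals $u$ up to a constant. A program can also check linear inequalities between stored numbers, by racing one product of coins against another.

Our program shows the agent one of several stored vectors and asks for a label. It then checks how the vectors are related and penalizes certain labels. A policy thus acts as an infinite table, and each environment checks a few entries.

Two difficulties remain. First, a policy may answer at random. We use the confidence parameter $\delta$ to force nearly deterministic answers. Second, the table may fail every check with constant probability, so we cannot chain many checks to simulate a computation. Instead, we make the table test its own arithmetic, with an error that does not grow with the numbers involved.

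## 4 Learnability of LTL Objectives

For $b\in\{0,1\}$, let $Z_b$ be the set of indices of Turing machines that halt on empty input with output $b$. These sets are computably enumerable and disjoint. No decidable set contains one and avoids the other.

Let $\mathbb M_A$ be the class of all MDPs with states $\{0,1\}$, initial state $0$ and actions $A$, labeled by the current state and action.

**Theorem 1.** There is a finite action set $A$ with the following property. For all rational $\epsilon,\delta\in(0,\frac12)$ there is $\gamma>0$ such that:

(i) There is a computable sequence of safety formulas $\phi_e$. If $e\notin Z_1$, then $\phi_e$ is $(\epsilon,\delta)$-learnable on $\mathbb M_A$, with no samples and with computable policies. If $e\in Z_1$, then $\phi_e$ is not $(\epsilon+\gamma,\delta+\gamma)$-learnable on $\mathbb M_A$.

(ii) Some safety formula is $(\epsilon,\delta)$-learnable on $\mathbb M_A$ with no samples, but is not $(\epsilon+\gamma,\delta+\gamma)$-learnable by any learner that outputs computable policies.

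**Theorem 2.** Fix an LTL formula $\phi$ and rational $\epsilon,\delta\in(0,\frac12)$, and consider learners with a fixed budget. If $\phi$ is finitary, it is $(\epsilon,\delta)$-learnable on every coin family. Otherwise both parts of Theorem 1 hold with $\phi$ fixed and the coin family varying.

The proof has three steps. We encode $Z_0$ and $Z_1$ as rules for labeling real vectors, compile the rules into a coin program, and express the program as an LTL task.

### 4.1 From Arithmetic to Rules

Fix integers $d,h,m,C_0$. A *rule* consists of a rational polyhedron in $(\mathbb R^d)^t$, with $t\le h$, and a set of forbidden tuples in $\mathbb Z_m^t$. An *instance* is a point $(v_1,\dots,v_t)$ of the polyhedron. A map $\Lambda$ from points to $\mathbb Z_m$, called a *labeling*, satisfies the instance if $(\Lambda(v_1),\dots,\Lambda(v_t))$ is not forbidden. A *system* is a finite list of rules.

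**Definition 3.**

- A *stable solution* gives, for every integer $\Gamma\ge1$, a finite list of labelings of $\mathbb R^d$. Each satisfies all instances, and a uniformly random member obeys
$$\Pr[\Lambda(v)\ne\Lambda(v')]\le C_0/\Gamma\quad\text{whenever }\|v-v'\|_\infty\le1/\Gamma.$$
The solution is *computable* if its labelings are computable on rational points.
- A *weak solution* is a random labeling of $\mathbb N^d$ that satisfies each instance having coordinates in $\mathbb N$ with probability at least $1-1/m$.

**Lemma 1.** There are constants $d,h,m,C_0$ with $h\ge5$, a system $\mathcal R_*$, and computable sequences of systems $\mathcal R_e$ and points $v_e\in\mathbb N^d$, such that:

(a) If $e\notin Z_1$, then $\mathcal R_e$ has a computable stable solution. If $e\in Z_1$, it has no weak solution.

(b) $\mathcal R_*$ has a stable solution. Every weak solution of $\mathcal R_*$ has $\Pr[\Lambda(v_e)=b]\ge0.9$ for all $b\in\{0,1\}$ and $e\in Z_b$.

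#### The rules

Every computably enumerable relation on $\mathbb N$ is the projection of the set of natural-number zeros of an integer polynomial [Matiyasevich, 1970]. By introducing variables for subexpressions, we get a fixed list of $E$ equations in $n_0,\dots,n_g$ with two properties:

- Each equation has the form $\sum\pm n_in_j=0$, with at most three terms.
- $e\in Z_b$ if and only if there is a solution in $\mathbb N$ with $(n_0,n_1,n_2)=(1,e,b)$.

A point of $\mathbb R^d$ lists a table number and then that table's arguments, padded with zeros. A labeling thus specifies three tables:
$$R(r,x;W),\qquad B_c(x,x';W_1,W_2),\qquad Y(y;V).$$
The arguments after the semicolons are *units*. The subscript $c=(y,V,x_0,\dots,x_g)$ is a further list of arguments, called the *context*. The intention is that $R$ encodes the fractional part of $x/W$, that $B$ multiplies integer parts, and that $Y$ reports a bit.

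In the tables $R$ and $B$, read the label $j$ as $j/m\in\mathbb T=\mathbb R/\mathbb Z$. Let $\|\cdot\|$ denote distance to zero in $\mathbb T$, and write $a\simeq a'$ for $\|a-a'\|\le10/m$. Put $\xi=1/100$. Call $x$ *marked for $W$* if $\|R(1,x;W)\|\le\xi/10$.

The following rules range over nonnegative real arguments. All units are at least $100m$, and the first argument of an entry $R(\cdot,\cdot;W)$ is at most $W/m$. We omit units and contexts that stay fixed within a rule.

**(R1)** $R(r+r',x)\simeq R(r,x)+R(r',x)$.

**(R2)** $R(r,x)+R(r,x')-R(r,x+x')\simeq4j\,R(r,W/4)$ for some $j\in\{-1,0,1\}$.

**(R3)** $R(r,W)\simeq0$, $\;4R(1,W/4)\simeq\xi$, and $\|R(1,x)\|\le0.6\xi+10/m$.

**(R4)** If $x,x'$ are marked for $W_1$, then $B(x+x',x'')\simeq B(x,x'')+B(x',x'')$. The same holds in the second argument, with marks for $W_2$.

**(R5)** Let $b\in\{0,1\}$ and $c=(y,V,x_0,\dots,x_g)$, with $x_0=W$ and $x_2=bW$. Suppose that
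$$\|B_c(y,W;V,W)-B_c(V,x_1;V,W)\|\le\tfrac14,$$
and that each equation $\sum\pm n_in_j=0$ has
$$\Big\|\sum\pm B_c(x_i,x_j;W,W)\Big\|\le\tfrac14 .$$
Then $Y(y;V)=b$.

All relations between arguments are linear, so these are rules in our sense. The dimension $d$ and the arity $h$ do not depend on $m$.

The system $\mathcal R_*$ consists of (R1)–(R5). The system $\mathcal R_e$ consists of (R1)–(R4) and one more rule: the premise of (R5) is false whenever $b=1$, $y=eV$ and $V\ge100m(e+1)$.

#### Stable solutions

Assume $m\ge2000$. Draw $s_1,\dots,s_4$ independently and uniformly from $\{0,1/\Gamma,\dots,(\Gamma-1)/\Gamma\}$. Read a real table number $t$ as $\lfloor t+s_1\rfloor$, and give label $0$ if it names no table. Define
$$\hat W=\max(1,\lfloor W+s_2\rfloor),\qquad [x]_W=\lfloor x/\hat W+0.4+0.2s_3\rfloor,\qquad\langle x\rangle_W=x/\hat W-[x]_W.$$
Then $|\langle x\rangle_W|\le0.6$. If $x/\hat W$ is within $0.3$ of an integer, then $[x]_W$ is that integer.

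For a context $c$, put $n_i=[x_i]_{x_0}$. Its *defects* are the integer $[y]_V-n_1$ and the left-hand sides of the $E$ equations. Let $\alpha_c=1/(2\Delta)$, where $\Delta$ is the first nonzero defect, and let $\alpha_c=0$ if there is none. Set
$$R(r,x;W)=\xi\,\bar r\,\langle x\rangle_W,\qquad B_c(x,x';W_1,W_2)=\alpha_c\,[x]_{W_1}[x']_{W_2},$$
where $\bar r$ is $r$ clipped to $[0,\hat W]$. Convert each such real number $a$ to the label $\lfloor ma+s_4\rfloor\bmod m$, which moves it by less than $1/m$ in $\mathbb T$.

For $\mathcal R_*$, let $Y(y;V)$ be $1$ if $[y]_V\in Z_1$ and $0$ otherwise. For $\mathcal R_e$, let $Y=0$, so that the labelings are computable.

*The rules hold.* In the permitted ranges clipping is inactive, and $r|W/\hat W-1|\le2/m$. We also have $\langle W\rangle_W=W/\hat W-1$ and $4\langle W/4\rangle_W=W/\hat W$. This gives (R1) and (R3).

The number $\langle x\rangle+\langle x'\rangle-\langle x+x'\rangle$ is an integer of absolute value at most $1.8$. This gives (R2), with total error below $8/m$.

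A marked $x$ has $|\langle x\rangle|\le0.15$. Hence $[x+x']=[x]+[x']$ for marked $x,x'$, which gives (R4).

For (R5), note that $[W]_W=[V]_V=1$ and $[bW]_W=b$. If some defect is nonzero, the expression belonging to the first one is within $3/m$ of $1/2$, so the premise is false. If all defects vanish, then $[y]_V\in Z_b$, and the conclusion holds in $\mathcal R_*$. In the last rule of $\mathcal R_e$ we have $[y]_V=e$, so the premise is false when $e\notin Z_1$.

*Stability.* Move a point by at most $1/\Gamma$. The table number and each rounded unit change with probability at most $2/\Gamma$ each. If they do not change, each bracket $[\cdot]$ changes with probability at most $6/\Gamma$. If no bracket changes either, then $B$ and $Y$ are unchanged, and the real number defining $R$ moves by at most $1.6\xi/\Gamma$. Its label then changes with probability at most $m/\Gamma$. So $C_0=8d+m$ suffices.

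#### Weak solutions

Fix units $W_1,W_2\in4\mathbb N$ and a context with coordinates in $\mathbb N$. A labeling gives *normalized tables*
$$R_\iota(r,x)=R(r,xW_\iota;W_\iota)\quad(\iota=1,2),\qquad B(x,x')=B_c(xW_1,x'W_2;W_1,W_2).$$
Their arguments are natural numbers, except that $R_\iota$ also accepts $x=1/4$.

Rules (R1)–(R4) become conditions on these tables, obtained by putting the units equal to $1$ and dropping the size restrictions. If $W_1,W_2\ge100mM$, every normalized instance with arguments at most $M$ is an instance of the original rule.

**Lemma 2.** For every rational $p>0$ and all sufficiently large $m$, there is a computable nondecreasing function $M(n)\ge1$ with the following property. Suppose random tables $R_1,R_2,B$ satisfy each normalized instance having arguments at most $M(n)$ with probability at least $1-1/m$. If $\sum\pm x_tx_t'=0$ has at most three terms, with factors in $\{0,\dots,n\}$, then
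$$\Pr\Big[\Big\|\sum\pm B(x_t,x'_t)\Big\|>\tfrac14\Big]<p.$$

The proof is in Appendix A. The essential point is that $m$ does not depend on $n$.

Apply Lemma 2 with $p=1/(20(E+1))$, and fix a suitable $m\ge2000$. Put $V=100m(e+1)M(e+1)$, and let $v_e$ be the point that encodes $Y(eV;V)$.

Let $e\in Z_b$, with solution $(n_i)$. Put $W=100m\,M(1+\max_in_i)$ and $c=(eV,V,n_0W,\dots,n_gW)$. Consider a weak solution of (R1)–(R4). Apply Lemma 2 to $e\cdot1-1\cdot e=0$ with units $(V,W)$, and to each of the $E$ equations with units $(W,W)$. The premise of (R5) then holds with probability at least $0.95$.

For $\mathcal R_*$ this gives $\Pr[\Lambda(v_e)=b]\ge0.95-1/m\ge0.9$. For $\mathcal R_e$ with $b=1$ it contradicts the last rule. This proves Lemma 1. ∎

### 4.2 From Rules to Coin Programs

For an integer $H\ge1$, let $\Theta_H$ be the set of bias vectors in which the utility coin is fair and every other bias lies in $(0,2^{-H}]$.

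**Lemma 3.** Fix the constants of Lemma 1 and rational $\epsilon,\delta\in(0,\frac12)$. There are $\gamma>0$ and an algorithm that turns a system into a coin program with $(h+1)d+3$ coins, such that:

(a) If the system has a stable solution, there is a finite list of strategies whose uniformly random member has $\Pr[\text{loss}>\epsilon]\le\delta-\gamma/2$ for all biases in $[0,1]$. The strategies are computable if the solution is.

(b) Suppose that, for some $H$, a random strategy has $\Pr[\text{regret}>\epsilon+\gamma]\le\delta+2\gamma$ at every $\theta\in\Theta_H$. Then the system has a weak solution $\Lambda$. If the strategy is almost surely computable, then some probabilistic algorithm, on input $v$, halts almost surely and outputs a label whose law is within $1/5$ of that of $\Lambda(v)$ in total variation.

#### Construction

Put $k=h+1$ and $\mu=(1-2\epsilon)/(k+1)$. Let $D$ be a sufficiently large multiple of $m$, depending only on $\delta,h,m$. Define $\delta_1\in(0,\delta)$ by
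$$\delta_1+(1-\delta_1)/D=\delta-D^{-2},$$
and let $J$ be its denominator. Set
$$\rho=\min\Big\{\epsilon,\frac{\mu}{16kDJ}\Big\},\qquad\gamma=\min\Big\{\frac\rho{16k},\frac1{D^2}\Big\},\qquad\zeta=\Big(\frac\gamma{4k}\Big)^2,\qquad\Gamma=\lceil C_0/\zeta\rceil.$$
None of these depends on the system.

**Coins.** Besides the utility coin, there are a reference coin and $kd+1$ data coins. Write each bias as $2^{-u}$. For an integer $K$ chosen below, a data coin stores the number $(u-u_{\rm ref})/K$. Together the data coins store a point
$$z=(v_1,\dots,v_k,s)\in(\mathbb R^d)^k\times\mathbb R.$$
We call the indices $1,\dots,k$ *slots*.

**Checks.** A *core* consists of a polyhedral condition on $(v_1,\dots,v_k)$, a set $I$ of slots, sets $F_i\subsetneq\mathbb Z_D$ for $i\in I$, and a weight $w$. We use three kinds.

- *Point cores.* For each slot $i$ and each $a\in\mathbb Z_D$, take no condition, $I=\{i\}$, $F_i=\{a\}$ and $w=\mu$.
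- *Agreement cores.* For $2\le i\le h$ and each ordered pair of distinct residue classes modulo $m$, take the condition $v_1=v_i$ and $I=\{1,i\}$. The two classes are $F_1$ and $F_i$.
- *Rule cores.* For each rule of arity $t$, forbidden tuple $\sigma$ and residue $r\in\mathbb Z_m$, require $(v_1,\dots,v_t)$ to be an instance, and take $I=\{1,\dots,t,k\}$. Here $F_k$ is the class of $r$ modulo $m$, and $F_i$ is the class of $r+\sigma_i$.

The last two kinds have weight $w=\rho/(|I|-\frac12)$.

A *check* is a core together with a bit $j$ and one of the $J$ cyclic intervals $F_0\subset\mathbb Z_J$ of length $\delta_1J$. Number the checks, and add to each polyhedron the condition that $s$ equals its number. Discard empty polyhedra. Describe the rest by inequalities $\ell(z)\ge0$ with integer coefficients.

**Races.** For an integer $C$, the expression $K\ell(z)+C$ is an integer affine form $a_0+\sum_ca_cu_c$ in the exponents of the coins. By asking for heads in fixed sequences of flips, the program can run independent trials with success probabilities
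$$p_+=2^{-1-\max(a_0,0)}\prod_{a_c>0}\theta_c^{a_c},\qquad p_-=2^{-1-\max(-a_0,0)}\prod_{a_c<0}\theta_c^{-a_c}.$$
It repeats both until exactly one succeeds. The inequality *passes* if this is the second trial.

The odds of passing are $p_-(1-p_+)/(p_+(1-p_-))$, and $p_-/p_+=2^{K\ell(z)+C}$. So the inequality passes with probability at least $1-2^{-C}$ if $\ell(z)\ge0$, and at most $2^{-C}$ if $\ell(z)\le-2C/K$.

**The program.**

1. Choose each slot with probability $\mu$. With the remaining probability $2\epsilon+\mu$, choose an extra slot $0$.
2. In slot $i\ge1$, flip the reference coin and each coin of $v_i$ until it shows heads. Then ask for an answer $a\in\mathbb Z_D$. In slot $0$, ask for a *guess* in $\{0,1\}$ and a *ticket* in $\mathbb Z_J$.
3. Using fresh flips, race all inequalities. Select the first check whose inequalities all pass. If there is none, win.
4. In slot $i\ge1$, lose with probability $(w/\mu)\mathbf 1[i\in I,\ a\in F_i]$. In slot $0$, lose with probability
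$$\frac{2(\epsilon-\rho)\mathbf 1[\text{guess}=j]+\mu\mathbf 1[\text{ticket}\in F_0]}{2\epsilon+\mu}.$$
Otherwise win.

This needs finitely many nodes, and it terminates almost surely when all biases are in $(0,1)$. Let $q_i$ be the law of the answer in slot $i$. Conditional on selecting a given check, the loss is
$$L=2(\epsilon-\rho)\,q_0(\text{guess}=j)+\mu\,q_0(\text{ticket}\in F_0)+X,\qquad X=w\sum_{i\in I}q_i(F_i).\tag{1}$$

**Choosing $C$ and $K$.** Choose $C$ so that $(\text{number of inequalities}+2d+2)\,2^{-C}\le\zeta$. Call a check *near* if $z$ is within $1/(2\Gamma)$ of its polyhedron. Because of the coordinate $s$, at most one check is near.

Choose $K\ge2\Gamma(2C+1)$ so large that every check which is not near has an inequality violated by more than $2C/K$. This is possible because the distance to a nonempty polyhedron is at most a constant times the largest violation [Hoffman, 1952]. A suitable $K$ can be found by deciding linear real arithmetic.

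For biases in $(0,1)$ we obtain:

- **(P1)** The probability of selecting a check that is not near is at most $\zeta$.
- **(P2)** If $z$ lies in the polyhedron of a check, that check is selected with probability at least $1-\zeta$.
- **(P3)** In slot $i\ge1$, the agent can compute a rational $\hat v_i$ that is within $1/(2\Gamma)$ of $v_i$ with probability at least $1-\zeta$.

For (P3), let $T$ be the waiting time for a coin of bias $2^{-u}$. Markov's inequality and a union bound give $\Pr[|\log_2T-u|>C]\le2^{1-C}$. Estimate each coordinate by $(\lfloor\log_2T\rfloor-\lfloor\log_2T_{\rm ref}\rfloor)/K$.

#### Proof of Lemma 3(a)

Independently and uniformly draw a labeling $\Lambda$ from the stable solution, a key $\kappa\in\mathbb Z_D$ and a ticket $\tau\in\mathbb Z_J$. Regard labels as integers in $\{0,\dots,m-1\}$. These draws determine a strategy:

- In slot $0$, give ticket $\tau$ and a fresh fair guess.
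- In slot $k$, answer $\kappa$.
- In any other slot $i$, answer $\kappa+\Lambda(\hat v_i)\bmod D$.

Fix biases in $(0,1)$. If no check is near, the loss is at most $\zeta\le\epsilon$. Otherwise choose a point $z'$ of the near polyhedron within $1/(2\Gamma)$ of $z$. Define ideal answers $a_k=\kappa$ and $a_i=\kappa+\Lambda(v'_i)$ for $1\le i<k$.

Let $\eta=\sum_{i\ge1}(1-q_i(a_i))$. Stability and (P3) give $\mathbb E\eta\le2k\zeta$. Hence $\Pr[\eta>\sqrt\zeta]\le2k\sqrt\zeta=\gamma/2$.

Say that the core is *hit* if $a_i\in F_i$ for all $i\in I$. A point core is hit with probability $1/D$. Agreement cores are never hit. Rule cores are never hit either, because $\Lambda$ satisfies all instances. Independently, $\tau\in F_0$ has probability $\delta_1$.

Suppose that the core is not hit, that $\tau\notin F_0$, and that $\eta\le\sqrt\zeta$. The ideal answers contribute $0$ to $X$ for a point core, and otherwise at most
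$$(|I|-1)w\le\rho\Big(1-\frac1{2k}\Big).$$
By (1) and (P1), the loss is at most
$$(\epsilon-\rho)+\rho\Big(1-\frac1{2k}\Big)+\sqrt\zeta+\zeta\le\epsilon.$$
Therefore
$$\Pr[\text{loss}>\epsilon]\le\delta_1+(1-\delta_1)/D+\gamma/2\le\delta-\gamma/2 .$$

It remains to treat biases equal to $0$ or $1$. The loss of a fixed strategy is a sum, over finite losing paths, of nonnegative continuous functions of $\theta$. It is therefore lower semicontinuous. The finitely many strategies with loss above $\epsilon$ at a boundary point all have loss above $\epsilon$ at nearby interior points. So the bound holds there too. ∎

#### Proof of Lemma 3(b)

For $z\in\mathbb N^{kd+1}$, take a fair utility coin and $u_{\rm ref}=H$. Give each data coin the exponent $H$ plus $K$ times its coordinate. These biases lie in $\Theta_H$.

The flips before the decision in slot $i$ depend on $z$ only through $v_i$. We may thus write $q_i(\cdot\mid v_i)$, and $q_0$ does not depend on $z$. These laws are random because the strategy is random.

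Suppose $z$ lies in the polyhedron of a check. By (P2), the strategy has loss at least $L-\zeta$. A strategy that knows the check can avoid all its penalties, and has loss at most $\zeta$. So the regret is at least $L-2\zeta\ge L-\gamma$.

Say that the check *fails* if $L>\epsilon+2\gamma$. By hypothesis this has probability at most $\delta+2\gamma$. Note also that
$$\epsilon+2\gamma\le(\epsilon-\rho)+\rho\Big(1+\frac1{8k}\Big).\tag{2}$$
Below, the constants in $O(\cdot)$ depend only on $\delta,h,m$.

**Step 1: bounding the penalty of a core.** Fix a core and a natural-number point satisfying its condition. Let $f$ be the fraction of its $2J$ checks that fail. Then
$$\mathbb E f\le\delta+2\gamma\le\delta_1+(1-\delta_1)/D+3/D^2.\tag{3}$$
Write the first term of (1) as $\epsilon-\rho+t_j$, so that $t_0+t_1=0$. Call the strategy *tilted* if $|t_0|>2\rho$. From (1) and (2):

- If the strategy is tilted, or if $X\ge\rho(1+\frac1{4k})$, then all checks with the larger $t_j$ fail. So $f\ge1/2$.
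- If it is not tilted, then $f\ge\delta_1$. Indeed, some ticket has probability at least $1/J$, and $\mu/J>4\rho$. Every check whose interval contains that ticket fails.
- If it is not tilted and $X>4\rho$, then $f=1$.

Since $\delta_1<\delta<1/2$, we always have $f\ge\delta_1$. Markov's inequality for $f-\delta_1$, together with (3), gives
$$\Pr\Big[\text{tilted, or }X\ge\rho\Big(1+\frac1{4k}\Big)\Big]=O(1/D),\tag{4}$$
$$\Pr[\text{not tilted, and }X>4\rho]\le1/D+6/D^2.\tag{5}$$

**Step 2: answers are nearly deterministic.** Fix a slot $i\ge1$ and $v\in\mathbb N^d$. Call an answer $a$ *heavy* if $\mu\,q_i(a\mid v)>4\rho$. The other answers have total mass at most $4\rho D/\mu\le1/(4k)$. In particular, the number $\nu$ of heavy answers is at least one.

Sum (5) over the $D$ point cores of slot $i$, and use (4):
$$\mathbb E\big[(\nu-1)\mathbf 1_{\text{not tilted}}\big]\le1+6/D-\Pr[\text{not tilted}]=O(1/D).$$
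So $\nu=1$ with probability $1-O(1/D)$. Let $a_i(v)$ be the most likely answer, taking the least in case of ties. With probability $1-O(1/D)$,
$$q_i(a_i(v)\mid v)\ge1-\frac1{4k}.\tag{6}$$

**Step 3: decoding.** Consider an agreement core or a rule core. If (6) holds and $a_i(v_i)\in F_i$ for every $i\in I$, then
$$X\ge\rho\,\frac{|I|-1/4}{|I|-1/2}\ge\rho\Big(1+\frac1{4k}\Big).$$
By (4) and Step 2, the event that $a_i(v_i)\in F_i$ for all $i\in I$ thus has probability $O(1/D)$.

Define $\Lambda(v)=a_1(v)-a_k(0)\bmod m$, and fix an instance $(v_1,\dots,v_t)$ of a rule with coordinates in $\mathbb N$. The agreement cores show that $a_i(v_i)\equiv a_1(v_i)\pmod m$ for all $i\le t$, except with probability $O(1/D)$.

When these congruences hold and $\Lambda$ violates the instance, the answers fall in the sets $F_i$ of one of the at most $m^{h+1}$ cores of this rule, taken with $v_k=0$. So the instance is violated with probability $O(1/D)$. For large $D$ this is at most $1/m$, and $\Lambda$ is a weak solution.

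**Step 4: computable strategies.** There are only countably many computable strategies. The law of our strategy is therefore within $0.01$ of a finitely supported law with rational weights, which we can hard-wire into a program.

On input $v$, draw a strategy from this law. Simulate it once in slot $1$ at $v$, and once in slot $k$ at $0$. Output the difference of the answers modulo $m$. By (6), the output law is within
$$0.01+\frac1{2k}+O(1/D)\le\frac15$$
of the law of $\Lambda(v)$. ∎

### 4.3 Proof of Theorem 1

**The formula.** Let $A$ contain an action $\mathit{flip}_c$ for each of the $(h+1)d+3$ coins, and three *letter* actions $\#,\mathtt0,\mathtt1$. This set does not depend on $\epsilon$, $\delta$ or the system. Let $\mathit{one}$ hold in state $1$.

Given a coin program, assign to its nodes distinct words of a common length $n$, each consisting of $\#$ followed by bits. Let $\mathit{go}_v$ say that the next $n$ actions, starting with the current one, spell the word of node $v$. Define $\mathit{next}_v$ as follows.

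- For a flip node with coin $c$ and children $v_0,v_1$, it is
$$\mathsf X^n\Big(\mathit{flip}_c\wedge\mathsf X\big((\neg\mathit{one}\wedge\mathit{go}_{v_0})\vee(\mathit{one}\wedge\mathit{go}_{v_1})\big)\Big).$$
- For a decision node, it is $\mathsf X^n\bigvee_{v'}\mathit{go}_{v'}$, where $v'$ ranges over the children.
- For *win* it is $\mathsf X^n\mathit{go}_{\rm win}$, and for *lose* it is false.

Put $\mathit{ok}=\bigwedge_v(\mathit{go}_v\to\mathit{next}_v)$. Let $\mathit{excuse}$ say that the current action is a letter and the next state is $1$. The objective is the safety formula
$$\phi=\mathit{go}_{\rm root}\wedge\big(\mathsf G\,\mathit{ok}\ \vee\ (\mathit{ok}\ \mathsf U\ \mathit{excuse})\big).$$

**From strategies to learners.** A strategy defines a policy that spells out a run of the program. Take any MDP in $\mathbb M_A$, and put $\theta_c=P(1\mid0,\mathit{flip}_c)$.

The policy violates $\phi$ only if it reaches *lose* before any excuse. On such a history every flip is made in state $0$, so its probability is at most that of the corresponding losing path at biases $\theta$. Hence $V^\pi\ge1-\text{loss}$. By Lemma 3(a), a stable solution yields an $(\epsilon,\delta)$-PAC learner that uses no samples.

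**From learners to strategies.** Let $\mathcal M_\theta$ be the MDP in which letters lead to state $0$, and $\mathit{flip}_c$ leads to state $1$ with probability $\theta_c$. No excuse ever occurs. Thus $\phi$ holds exactly when the agent spells a run that avoids *lose*.

Convert a policy $\pi$ to a strategy as follows. Supply $\pi$ with the correctly spelled history up to the decision, and let it spell a child. Use a default answer if it spells anything else. This conversion preserves computability. Every deviation from correct spelling violates $\phi$, so for $\theta\in\Theta_H$ the regret of the strategy is at most $V^*-V^\pi$ in $\mathcal M_\theta$.

Now take an $(\epsilon+\gamma,\delta+\gamma)$-PAC learner. Let $\mathcal M_\infty$ be the environment $\mathcal M_\theta$ with a fair utility coin and all other biases zero. Choose $N$ so that the learner makes at most $N$ requests there with probability at least $1-\gamma/2$. Then choose $H$ with $N2^{-H}\le\gamma/2$.

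For each $\theta\in\Theta_H$, the runs on $\mathcal M_\infty$ and $\mathcal M_\theta$ can be coupled to agree with probability at least $1-\gamma$. So the random strategy learned on $\mathcal M_\infty$ satisfies the hypothesis of Lemma 3(b).

**Conclusion.** Compile $\mathcal R_e$ to obtain $\phi_e$. Part (i) follows from Lemma 1(a).

For part (ii), compile $\mathcal R_*$. The resulting formula is learnable by Lemma 1(b). Suppose it were $(\epsilon+\gamma,\delta+\gamma)$-learnable with computable policies. By Lemmas 1(b) and 3(b), some almost surely halting algorithm would output $b$ with probability at least $0.7$ on every $e\in Z_b$.

The output probabilities of such an algorithm can be computed to any precision by enumerating its random bits. Compute the probability of output $1$ to within $0.1$, and accept $e$ if the estimate exceeds $1/2$. This decidable set contains $Z_1$ and avoids $Z_0$, which is impossible. ∎

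### 4.4 Proof of Theorem 2

The finitary case is the positive part of the theorem of Yang et al. [2022].

For a non-finitary $\phi$, we use their lemma on uncommittable words. It gives finite words $w_a,w_b,w_c,w_d$, with $w_b$ and $w_d$ nonempty, such that all words $w_aw_b^iw_cw_d^\omega$ have the same truth value under $\phi$, and $w_aw_b^\omega$ has the opposite value.

Turn a program from Lemma 3 into a coin family. Begin with a chain of states labeled $w_a$. Replace each nonterminal node by a chain labeled $w_b$, whose last state makes the flip or the decision. Replace the two terminals by deterministic lassos labeled $w_b^\omega$ and $w_cw_d^\omega$, giving *win* the one that satisfies $\phi$.

The program terminates almost surely in every member, so the satisfaction probability equals one minus the loss. The argument of Section 4.3 now applies. Although $\mathcal M_\infty$ is not a member, a fixed-budget learner can be run on it, because each of its finite transcripts is possible in every member. ∎

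### 4.5 Consequences of the Core Theorem

Fix $\epsilon$ and $\delta$ as in Theorem 1, and consider formulas on $\mathbb M_A$.

- **The best confidence cannot be approximated.** The supremum of the success probabilities that learners can guarantee for $\phi_e$ at accuracy $\epsilon$ is at least $1-\delta$ if $e\notin Z_1$, and at most $1-\delta-\gamma$ otherwise. No algorithm computes it to within $\gamma/3$.
- **No algorithm is PAC whenever PAC learning is possible.** An algorithm that returns its policy as a program fails on the formula of part (ii). This holds even though each individual environment has an optimal finite-memory policy.
- **Learnability can be unprovable.** If ZFC is consistent, some $\phi_e$ is $(\epsilon,\delta)$-learnable but ZFC does not prove it. The indices with such a proof form a computably enumerable subset of the complement of $Z_1$, and that complement is not computably enumerable.

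**Remark (deterministic learners).** Yang et al. [2022] define a learner as a function of its samples. Theorem 1 also holds for such learners, with a fixed budget in place of "no samples" and a smaller $\gamma$.

To see this, begin the program with $n$ flips of the utility coin, and win at once if they all agree. This multiplies the loss by $1-\theta^n-(1-\theta)^n$, where $\theta$ is that coin's bias. The factor has maximum $\lambda=1-2^{1-n}$, attained at $\theta=\frac12$. Choose $n$ with $\epsilon/\lambda<\frac12$, and compile for accuracy $\epsilon/\lambda$. The lower bounds then hold with gap $\lambda\gamma$.

If the factor is at most $\epsilon$, every strategy is good enough. Otherwise $\theta$ is bounded away from $0$ and $1$. A fixed number of samples then supplies the finite random choice in Lemma 3(a) by von Neumann's method, except with probability $\gamma/2$.

## 5 Directions Forward

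### 5.1 Require Every Accuracy

Our formulas depend on $\epsilon$ and $\delta$. We have not determined whether one can decide that a given formula on a given state space is learnable for all $\epsilon$ and $\delta$ at once.

### 5.2 Accept a Larger Gap

The gap $\gamma$ is independent of $e$, but it is very small. Coarse estimates of the best confidence may still be computable. Our proof also says nothing about expected regret, since it uses the failure probability to force deterministic answers.

### 5.3 Restrict the Sharing of Probabilities

The construction reuses a coin in many contexts. In Theorem 1 the formula creates these contexts, and in Theorem 2 the graph does. Reachability on a known graph whose probabilities are unrelated is not covered, and may have a decidable classification.

## 6 Conclusion

Over all finite MDPs, the learnable LTL objectives have a simple description. At a fixed accuracy and confidence on a fixed two-state space, they have no decidable description, and learning one of them can require noncomputable policies. The rare transitions that cause the statistical barrier of Yang et al. also allow a finite environment to pose arbitrarily large arithmetic questions to a policy.

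## References

- Agarwal, Ananthakrishnan, Ben-David, Lechner and Urner. On learnability with computable learners. *ALT*, 2020.
- Alur, Bansal, Bastani and Jothimurugan. A framework for transforming specifications in reinforcement learning. arXiv:2111.00272, 2021.
- Arming, Bartocci, Chatterjee, Katoen and Sokolova. Parameter-independent strategies for pMDPs via POMDPs. *QEST*, 2018.
- Arora, Lund, Motwani, Sudan and Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- Ashok, Křetínský and Weininger. PAC statistical model checking for Markov decision processes and stochastic games. *CAV*, 2019.
- Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.
- Blum, Luby and Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
- Brázdil et al. Verification of Markov decision processes using learning algorithms. *ATVA*, 2014.
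- Chatterjee, Doyen, Raskin and Sankur. The value problem for multiple-environment MDPs with parity objective. *ICALP*, 2025.
- Fu and Topcu. Probably approximately correct MDP learning and control with temporal logic constraints. *RSS*, 2014.
- Gowers and Hatami. Inverse and stability theorems for approximate representations of finite groups. *Sbornik: Mathematics*, 2017.
- Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- Junges, Katoen, Pérez and Winkler. The complexity of reachability in parametric Markov decision processes. *JCSS*, 2021.
- Le, Wagner, Witzman, Rabinovich and Ong. Reinforcement learning with LTL and ω-regular objectives via optimality-preserving translation to average rewards. *NeurIPS*, 2024.
- Madani, Hanks and Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.
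- Matiyasevich. Enumerable sets are Diophantine. *Doklady Akad. Nauk SSSR*, 1970.
- Palasamudram, Svoboda, Bansal and Chatterjee. Reinforcement learning for reachability: Guaranteeing asymptotic optimality. arXiv:2605.24740, 2026.
- Perez, Somenzi and Trivedi. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. *AAAI*, 2024.
- Schnitzer, Abate and Parker. Robust parameter learning for uncertain MDPs. arXiv:2605.01339, 2026.
- Sterkenburg. On characterizations of learnability with computable learners. *COLT*, 2022.
- Svoboda, Bansal and Chatterjee. Reinforcement learning from reachability specifications: PAC guarantees with expected conditional distance. *ICML*, 2024.
- Yang, Littman and Carbin. On the (in)tractability of reinforcement learning for LTL objectives. *IJCAI*, 2022. arXiv:2111.12679.
- Yang, Littman and Carbin. Computably continuous reinforcement-learning objectives are PAC-learnable. *AAAI*, 2023.

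## Appendix A: Proof of Lemma 2

### A.1 Preliminaries

The first fact uses the averaging idea of Gowers and Hatami. The second is the argument of Blum, Luby and Rubinfeld.

**Fact A.** Let $F:\mathbb N\to\mathbb T$ be random and let $p\le1$. Suppose that
$$\mathbb E\cos2\pi\big(F(r+r')-F(r)-F(r')\big)\ge1-p\quad\text{for all }r,r'.$$
Then, on an extension of the probability space, there is a random $\beta\in\mathbb T$ with $\mathbb E\cos2\pi(F(r)-r\beta)\ge1-p$ for all $r$.

*Proof.* Write $\mathrm e(x)=e^{2\pi ix}$. Given $F$, draw $\beta_N$ with density
$$\beta\mapsto\frac1N\Big|\sum_{j=1}^N\mathrm e(F(j)-j\beta)\Big|^2,$$
which integrates to one by orthogonality. Expanding the square gives, for $r<N$,
$$\mathbb E[\mathrm e(r\beta_N)\mid F]=\frac1N\sum_{j=1}^{N-r}\mathrm e(F(j+r)-F(j)).$$
Multiply by $\mathrm e(-F(r))$, and take real parts and expectations. The result is at least $(1-r/N)(1-p)$. Now take a subsequential weak limit of the joint laws on the compact space $\mathbb T^{\mathbb N}\times\mathbb T$. ∎

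The same limit can be taken jointly for countably many functions $F$ and all the tables they come from.

**Fact B.** Let $g$ be a random map from $\mathbb N$ to an abelian group, which may itself be random. If $\Pr[g(x+y)\ne g(x)+g(y)]\le p$ for all $x,y$, then $\Pr[g(n)\ne n\,g(1)]\le11p$ for all $n$.

*Proof.* The case $n=0$ follows by taking $x=y=0$. Let $n\ge1$, and let $u,u'$ be independent and uniform on $\{1,\dots,N\}$. For a fixed realization of $g$, put
$$\sigma=\Pr_{u,u'}[g(u+u')\ne g(u)+g(u')]+n/N,\qquad\Delta_j(u)=g(u+j)-g(u).$$
Let $j\le n$. Each of $g(u+j)+g(u')$ and $g(u)+g(u'+j)$ equals $g(u+u'+j)$ with probability at least $1-\sigma$. So $\Delta_j(u)=\Delta_j(u')$ with probability at least $1-2\sigma$. Hence $\Delta_j(u)$ takes some value $h_j$ with probability at least $1-2\sigma$.

Suppose $\sigma<1/7$. For $j<n$ we have $\Delta_{j+1}(u)=\Delta_j(u)+\Delta_1(u+j)$. With probability at least $1-7\sigma>0$, these three terms equal $h_{j+1}$, $h_j$ and $h_1$. Thus $h_n=nh_1$. Moreover, $h_j=g(j)$ whenever $\Pr_u[\Delta_j(u)\ne g(j)]<1/2$.

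By Markov's inequality, $\sigma\ge1/7$ has probability at most $7(p+n/N)$. The last condition fails with probability at most $2p$ for each of $j=1$ and $j=n$. Let $N\to\infty$. ∎

**Fact C.** For nonzero $\beta\in\mathbb T$, the set $\{r\in\mathbb N:\|r\beta\|\le1/20\}$ has density at most $1/10+\|\beta\|$, and hence at most $3/5$.

*Proof.* For irrational $\beta$ the density is $1/10$. If $\beta$ has order $q$, it is at most $1/10+1/q$, and $1/q\le\|\beta\|$. ∎

### A.2 Infinite Tables

First assume that every normalized instance holds with probability at least $1-1/m$. Call an event *likely* if its probability is $1-o(1)$ as $m\to\infty$, uniformly in all arguments and in the law of the tables. Write $a\approx a'$ if $\mathbb E\|a-a'\|=o(1)$, with the same uniformity. Each step below combines only a bounded number of such statements.

We use the following observation. If events indexed by $r\in\mathbb N$ are all likely, then the reverse Fatou lemma shows that the set of $r$ for which they occur has expected upper density $1-o(1)$. With Fact C this gives:

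$$\text{if }r\beta\approx0\text{ for all }r,\text{ then }\beta=0\text{ is likely.}\tag{7}$$

**Every integer is likely to be marked.** Let $R$ be either $R_1$ or $R_2$. By (R1) and Fact A, there are random $f(x)\in\mathbb T$ with $R(r,x)\approx rf(x)$ for all $r$ and $x$. Put $\lambda=4f(1/4)\in\mathbb T$. Represent $\lambda$ and all $f(x)$ by real numbers in $(-\frac12,\frac12]$.

By (R3) and (7), each of the following is likely:
$$f(1)=0,\qquad0.9\xi\le\lambda\le1.1\xi,\qquad|f(x)|\le0.7\xi.\tag{8}$$

Fix $x,x'\in\mathbb N$. For $j\in\{-1,0,1\}$ put
$$\beta_j=f(x)+f(x')-f(x+x')-j\lambda.$$
By (8), it is likely that $|\beta_j|\le3.2\xi$ for all three $j$. By (R2), for each $r$ it is likely that $\|r\beta_j\|\le1/20$ for some $j$.

If the three $\beta_j$ are this small and all nonzero, Fact C shows that such $r$ have upper density at most $3(0.1+0.032)<1/2$. By the observation above, it is therefore likely that some $\beta_j$ is zero.

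Thus additivity of $f$ modulo $\lambda\mathbb Z$ is likely at each pair $(x,x')$. Fact B, applied in $\mathbb R/\lambda\mathbb Z$, shows that $f(n)-nf(1)\in\lambda\mathbb Z$ is likely for each $n$. Together with (8), this forces $f(n)=0$. Hence $R(1,n)\approx0$, and $n$ is likely to be marked.

**The table $B$ multiplies.** By the previous step and (R4), $B$ is additive in each argument up to $\approx$. Fact A gives random $g(y)\in\mathbb T$ with $B(x,y)\approx x\,g(y)$ for all $x,y$. Additivity in the second argument then gives
$$x\big(g(y+y')-g(y)-g(y')\big)\approx0\quad\text{for all }x.$$
By (7), the equality $g(y+y')=g(y)+g(y')$ is likely. By Fact B, so is $g(y)=y\,g(1)$. Therefore
$$B(x,y)\approx xy\,g(1)\quad\text{uniformly in }x,y.$$

If $\sum\pm x_tx'_t=0$ has at most three terms, it follows that $\sum\pm B(x_t,x'_t)\approx0$. For all sufficiently large $m$, the probability in Lemma 2 is thus less than $p$, whatever the factors are.

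### A.3 Finite Tables

Fix such an $m$, and fix $n$. Suppose that no bound $M\ge n$ has the required property. For each $M$ choose a counterexample, and extend its tables by zeros. There are finitely many signed sums with factors at most $n$, so one of them occurs for infinitely many $M$.

The space of infinite tables is compact, and each relevant event depends on finitely many entries. A subsequential weak limit therefore satisfies every normalized instance with probability at least $1-1/m$, yet violates the conclusion with probability at least $p$. This contradicts Section A.2. So some $M$ works, and then every larger $M$ works too.

For given $n$ and $M$, the existence of a counterexample is a finite disjunction of rational linear feasibility problems. Their variables are the probabilities of the finitely many possible tables. We can thus compute $M(n)$ by search, and make it nondecreasing by taking maxima. ∎
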